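# Failure and exponential lower bounds for Newton steps on the augmented Lagrangian subproblem of von Neumann entropy optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the semismooth Newton method that Wang and Tang apply to the augmented Lagrangian subproblems of von Neumann entropy optimization. We first take any order $n\ge2$, any entropy weight $\mu>0$, any constraints and almost every cost matrix. With exactly solved Newton equations, the method converges to a nonoptimal singular matrix from an open set of starting points near the boundary of the cone. From such a point, with smallest eigenvalue $\lambda$, the best possible step sizes need $\Theta(1/(\lambda\log^4(1/\lambda)))$ steps to reach a fixed small tolerance. We then start at the feasible point of maximum entropy, with zero multipliers, and let $\mu$, the eigenvalue floor and the linear system residuals be small. For $n\ge3$ and unit diagonal constraints, the method fails for almost every cost matrix with zero diagonal. On a $2\times2$ instance with a strongly regular solution, $e^{c/\mu}$ steps are necessary for all regularization parameters and all step sizes in $[0,1]$. This bound covers trust-region and cubic regularization steps in the Frobenius norm. Finally, following the exact Newton directions along a matrix exponential arc restores global convergence. With a suitable step size, it reaches any fixed tolerance on that instance in a number of steps polynomial in $1/\mu$.

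**Keywords:** von Neumann entropy, augmented Lagrangian method, semismooth Newton method, iteration lower bound

## 1 Introduction

This paper concerns the von Neumann entropy optimization problem

$$\min_{X\in\mathcal S^n}\big\{\langle C,X\rangle+\mu\operatorname{Tr}(X\log X)\ \big|\ \mathcal A(X)=b,\ \mathcal B(X)\ge d,\ X\succeq\varepsilon I\big\},\tag{1.1}$$

where $n\ge2$, $\mu>0$, $\varepsilon\ge0$, and $\mathcal A,\mathcal B$ are linear mappings. The problem arises in matrix nearness, kernel learning and regularized semidefinite programming; see [2–4].

Wang and Tang [1] solve (1.1) by the augmented Lagrangian method (ALM). Given a penalty $\sigma>0$ and multipliers $(y,z,S)$, the subproblem is, up to an additive constant,

$$\min_{X\succeq0}\ \Phi(X):=q(X)+\mu\operatorname{Tr}(X\log X-X),\tag{1.2}$$

where

$$\begin{aligned}q(X):={}&\langle C+\mu I-\mathcal A^*y,X\rangle+\tfrac\sigma2\|\mathcal A(X)-b\|^2\\&+\tfrac1{2\sigma}\|\Pi_+(z-\sigma(\mathcal B(X)-d))\|^2+\tfrac1{2\sigma}\|\Pi_+(S-\sigma(X-\varepsilon I))\|^2 .\end{aligned}$$

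Their semismooth Newton (SSN) method [1, Algorithm 4] takes steps of the form

$$(\mu\log'(X)+\mathcal M)D=-\nabla\Phi(X)+R,\qquad X^+=X+\alpha D\succ0.\tag{1.3}$$

Here $\mathcal M$ is a generalized Hessian of $q$ plus $\rho\mathcal I$, with $\rho=\nu_1\min\{\nu_2,\|\nabla\Phi(X)\|\}$ and $\nu_1,\nu_2\in(0,1)$. The residual satisfies $\|R\|\le\bar\eta<1$, and $\alpha$ is found by backtracking.

For general convex composite problems, [1, Theorem 7] states global and superlinear convergence of the SSN method under nondegeneracy and further regularity assumptions. There every term of the objective is smoothed by a Moreau envelope. In (1.2) the entropy is not smoothed, so that theorem does not apply. The experiments in [1] succeed but take hundreds of Newton steps, which is attributed to ill-conditioning that worsens as $\mu$ decreases. Since $\Phi$ is strongly convex on bounded sets and has a positive definite minimizer, one may hope that the theorem extends to (1.2). One may also hope that exact linear algebra, better step sizes or better regularization give a moderate iteration bound.

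Convergence to a wrong point has a long history. Muramatsu [5] gave a linear semidefinite program on which affine scaling converges to a nonoptimal point, and Muramatsu and Vanderbei [6] did so for primal-dual variants. These are the closest precedents, and the idea that straight steps can stall against the curved boundary of the cone is already present there. Wächter and Biegler [7] found a failure of interior methods for nonlinear programming. Mascarenhas [8] and Jarre and Toint [9] constructed special functions on which Newton's method with line search fails. More recently, Chen, Li and So [10] showed that Bregman proximal methods with separable kernels can stay near a nonstationary boundary point for any prescribed finite time. Their example with a well-behaved starting point is nonconvex. To our knowledge, neither a failure nor an iteration lower bound has been established for (1.3).

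We show that both hopes are false. For fixed generic data, the SSN method is trapped permanently near the boundary (Theorem 1), and we determine the exact order of the number of steps that optimal step sizes need there (Theorems 1 and 2). Under a checkable condition on the data, and for small $\mu$, $\varepsilon$ and residuals, the iterates run into such a trap from a central starting point. No step size rule then avoids $e^{c/\mu}$ steps (Theorem 3). This happens for the entropy regularized Max-Cut relaxation of every connected nonregular graph. On a $2\times2$ instance the bound holds for all regularization parameters, provided $\alpha\le1$. These instances have strongly regular solutions, and the results hold in particular for exactly solved Newton equations, so preconditioning cannot help. The bounds concern steps of the form (1.3). They do not apply to dual methods [4] or to barrier methods [11].

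The rest of the paper runs as follows. Section 2 collects estimates for one Newton step. Section 3 treats fixed data and starting points near the boundary. Section 4 proves the exponential lower bound. Section 5 shows that the failure disappears for diagonal iterates and for a curved search. Section 6 concludes.

### 1.1 Additional notations

The space $\mathcal S^n$ of real symmetric matrices carries the Frobenius norm $\|\cdot\|$. Operators on it carry the induced norm, and $\mathcal I$ is the identity operator. We write $\|\cdot\|_2$ for the spectral norm, $\mathbb B(X,r)$ for a closed ball, and $\Pi_+$ for the projection onto the nonnegative orthant or the positive semidefinite cone. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For $X\succ0$ we put

$$\lambda=\lambda(X):=\lambda_n(X),\qquad T:=\log(1/\lambda),\qquad\psi(X):=\lambda T^4 .$$

We let $v$ be a unit eigenvector of $X$ for $\lambda$, and $E:=vv^\top$. The letter $K$ denotes a positive constant that may change from one occurrence to the next.

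## 2 Preliminaries

The function $q$ is convex and $\nabla q$ is Lipschitz continuous with constant $L:=\sigma(\|\mathcal A\|^2+\|\mathcal B\|^2+1)$. The function $\Phi$ is continuous, strictly convex and coercive on the positive semidefinite cone. At a singular matrix the entropy has slope $-\infty$ towards the interior. Hence the minimizer $X^*$ is positive definite. Put $\Phi^*:=\Phi(X^*)$.

For $X\succ0$ we have $\nabla\Phi(X)=\nabla q(X)+\mu\log X$. The derivative of the logarithm is (see [12])

$$\log'(X)D=\int_0^\infty(X+uI)^{-1}D(X+uI)^{-1}du,\qquad(\log'(X)D)_{ik}=\frac{D_{ik}}{\ell(\lambda_i,\lambda_k)}.\tag{2.1}$$

The entries refer to an eigenbasis of $X$, and $\ell(s,t):=(s-t)/(\log s-\log t)$, with $\ell(s,s):=s$, is increasing in both arguments. In particular $\log'(X)\succeq\mathcal I/\lambda_1$.

**Definition 1.** A *Newton direction* at $X\succ0$ is a solution $D$ of the equation in (1.3), where $\mathcal M\succeq0$ is self-adjoint and $\langle R,D\rangle\le0$. It is *exact* if $R=0$. A *Newton sequence* is a sequence $X^{j+1}=X^j+\alpha_jD^j$ of positive definite matrices, where $\alpha_j\ge0$ and $D^j$ is a Newton direction at $X^j$ with data $\mathcal M_j,R^j$.

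Every iterate of the preconditioned conjugate gradient method started at zero satisfies $\langle R,D\rangle=0$. Throughout, the SSN method is understood to solve its equations in this way or exactly. It then generates a Newton sequence with $\|\mathcal M_j\|\le L+1$.

Write $\mathcal H:=\mu\log'(X)+\mathcal M$ and $W:=\nabla q(X)+\mathcal MD-R$. The Newton equation says that $\log'(X)D=-\log X-W/\mu$, that is,

$$D_{ii}=-\lambda_i(\log\lambda_i+W_{ii}/\mu),\qquad D_{ik}=-\ell(\lambda_i,\lambda_k)W_{ik}/\mu\quad(i\ne k).\tag{2.2}$$

Since $\mathcal H\succeq(\mu/\lambda_1)\mathcal I$, we have

$$\langle\nabla\Phi(X)-R,D\rangle\le0,\qquad\|D\|\le\lambda_1\|\nabla\Phi(X)-R\|/\mu.\tag{2.3}$$

An exact direction satisfies $\mathcal H(D+X\log X)=\mathcal M(X\log X)-\nabla q(X)$, and hence

$$\|D+X\log X\|\le\lambda_1\|\mathcal M(X\log X)-\nabla q(X)\|/\mu.\tag{2.4}$$

Thus, for exact directions, $D$ and $W$ are bounded whenever $X$ and $\mathcal M$ are bounded.

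The curvature of the cone enters through the following form of the Bhatia–Davis inequality [13].

**Lemma 1.** Let $X\succ0$ and $X^+=X+P\succ0$. Then

$$\lambda(X^+)\le\lambda+v^\top Pv-\frac{\|(I-E)Pv\|^2}{\lambda_1+\|P\|}.$$

*Proof.* Let $m:=v^\top X^+v=\lambda+v^\top Pv>0$. Then $\|X^+v\|^2=m^2+\|(I-E)Pv\|^2$, so

$$0\le v^\top(\lambda_1(X^+)I-X^+)(X^+-\lambda(X^+)I)v=(\lambda_1(X^+)-m)(m-\lambda(X^+))-\|(I-E)Pv\|^2.$$

It remains to use $\lambda_1(X^+)-m\le\lambda_1+\|P\|$. ∎

Fix $\delta\in(0,1)$ and $\nu\in(0,\frac12)$. The Armijo rule takes the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $X+\alpha D\succ0$ and $\Phi(X+\alpha D)\le\Phi(X)+\nu\alpha\langle\nabla\Phi(X),D\rangle$. Put

$$\alpha_*:=(2+L\lambda_1/\mu)^{-1},\qquad\hat\alpha:=\max\{\alpha\in[0,\alpha_*]\mid X+\alpha D\succeq X/2\}.$$

**Lemma 2.** Let $D\neq0$ be a Newton direction and $\phi(\alpha):=\Phi(X+\alpha D)$. On $[0,\hat\alpha]$ the function $\phi$ decreases and $\phi(\alpha)\le\phi(0)+\frac\alpha2\phi'(0)$.

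*Proof.* By (2.1), $\langle D,\log'(X)D\rangle$ is nonincreasing in $X$ in the semidefinite order and is homogeneous of degree $-1$ in $X$. Hence, for $\alpha\le\hat\alpha$,

$$\phi'(\alpha)-\phi'(0)\le\alpha\big(L\|D\|^2+2\mu\langle D,\log'(X)D\rangle\big)\le(\alpha/\alpha_*)\langle D,\mathcal HD\rangle.$$

As $\langle R,D\rangle\le0$, we have $0<\langle D,\mathcal HD\rangle\le-\phi'(0)$. Therefore $\phi'(\alpha)\le(1-\alpha/\alpha_*)\phi'(0)$, which gives both claims. ∎

**Definition 2.** A step $X^+=X+\alpha D\succ0$ is *long* if $\alpha\ge\delta\hat\alpha$.

By Lemma 2, the Armijo rule and the exact line search take long steps. The test printed in [1, Algorithm 4] evaluates the gradient at the trial point. By convexity it accepts every step that the Armijo test accepts, so its steps are long as well.

**Lemma 3.** For every $\kappa\ge1$ there exist $\lambda_*>0$ and $\theta\in(0,1)$, depending only on $n,\kappa,\delta$, with the following property. Let $D$ be a Newton direction at $X$, where $\lambda\le\lambda_*$ and

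$$\lambda_1,\ \lambda_{n-1}^{-1},\ L,\ \|\mathcal M\|,\ \|\nabla q(X)\|,\ \|R\|\le\kappa,\qquad\frac1\mu\le\kappa T,\qquad\|Dv\|\ge\frac1{\kappa T}.$$

Then every step $X^+=X+\alpha D\succ0$ with $\alpha\ge0$ satisfies $\|X^+-X\|\le\lambda^{1/3}$, and every long step satisfies $\lambda(X^+)\le\theta\lambda$.

*Proof.* All estimates are for sufficiently small $\lambda_*$. Put $a:=v^\top Dv$, $\beta:=\|(I-E)Dv\|$ and $x:=\alpha\beta$. By (2.3), $\|D\|\le KT$. Hence $\|W\|\le KT$, and (2.2) gives $|a|\le K\lambda T^2$. It follows that

$$\beta\ge1/(2\kappa T),\qquad|a|\le K\lambda T^3\beta,\qquad\|D\|\le KT^2\beta.$$

Lemma 1 yields

$$0<\lambda(X^+)\le\lambda+K\lambda T^3x-\frac{x^2}{\kappa+KT^2x}.\tag{2.5}$$

Thus $x\le K\sqrt\lambda\,(1+T^3x)$, and so $x\le K\sqrt\lambda$. Consequently $\|X^+-X\|\le KT^2\sqrt\lambda\le\lambda^{1/3}$.

Splitting $D$ into blocks along $v$ and $v^\perp$, we obtain

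$$\|X^{-1/2}DX^{-1/2}\|_2\le|a|/\lambda+2\beta\sqrt{\kappa/\lambda}+\kappa\|D\|\le K\beta/\sqrt\lambda.$$

Moreover $\alpha_*\beta\ge1/(KT^2)$. Hence a long step has $x\ge\sqrt\lambda/K$. Now (2.5) gives $\lambda(X^+)\le\lambda+K\lambda^{3/2}T^3-\lambda/K\le\theta\lambda$. ∎

## 3 The failure of the SSN method near the boundary

In this section the data of (1.2) are arbitrary but fixed, and constants may depend on them.

### 3.1 The trap and the lower bound

Fix a unit vector $\bar v$, and let $\bar X$ minimize $\Phi$ over the face $\{X\succeq0\mid X\bar v=0\}$. For the same reason that $X^*\succ0$, the matrix $\bar X$ has rank $n-1$. Define

$$g:=(I-\bar v\bar v^\top)\nabla q(\bar X)\bar v.$$

Adding $\bar vw^\top+w\bar v^\top$ to $C$, with $w\perp\bar v$, does not change $\Phi$ on the face. It therefore leaves $\bar X$ unchanged and adds $w$ to $g$. By Fubini's theorem, $g\ne0$ for almost every $C$. For such $C$ the next theorem applies with $\eta=0$, and if $\|g\|\ge1$ it applies with every $\eta=\bar\eta<1$.

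**Theorem 1.** Let $M\ge0$ and $0\le\eta<\|g\|$. For every $r>0$ there exist $c>0$ and a neighborhood $\mathcal O$ of $\bar X$ such that every Newton sequence with $X^0\in\mathcal O$, $\|\mathcal M_j\|\le M$ and $\|R^j\|\le\eta$ has the following properties.

1. If all steps are long, the sequence stays in $\mathbb B(\bar X,r)$ and converges to a singular matrix, and $\Phi(X^j)\ge\Phi^*+c$ for all $j$.
2. For arbitrary step sizes, $X^j\in\mathbb B(\bar X,r)$ and $\Phi(X^j)\ge\Phi^*+c$ for all $j\le c/\psi(X^0)$.

*Proof.* We first show that $T\|Dv\|$ is bounded away from zero for $X\succ0$ near $\bar X$. Otherwise there is a sequence, whose index we suppress, with $X\to\bar X$, $v\to\bar v$ and $T\|Dv\|\to0$. Then $\tilde D:=(I-E)D(I-E)=D+o(1)$. The optimality of $\bar X$ on its face gives $(I-E)\nabla\Phi(X)(I-E)\to0$. Take the inner product of the Newton equation with $\tilde D$. Using (2.1), $\mathcal M\succeq0$ and $\langle R,D\rangle\le0$, we find

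$$(\mu/\lambda_1)\|\tilde D\|^2\le o(1)\|\tilde D\|+o(1).$$

Hence $D\to0$, and so $\liminf\|(I-E)Wv\|\ge\|g\|-\eta>0$. By (2.2),

$$T\|Dv\|\ge T\,\ell(\lambda_{n-1},\lambda)\,\|(I-E)Wv\|/\mu.$$

This is a contradiction, because $T\ell(\lambda_{n-1},\lambda)\to\lambda_{n-1}(\bar X)>0$.

We may therefore decrease $r$ so that Lemma 3 applies, with a single $\kappa$, at all positive definite points of $\mathbb B(\bar X,r)$. We may also assume $X^*\notin\mathbb B(\bar X,r)$, so that $\Phi-\Phi^*$ has a positive lower bound on this ball.

For long steps, $\lambda(X^j)\le\theta^j\lambda(X^0)$ while the earlier iterates lie in the ball, and the length of the path is at most $\lambda(X^0)^{1/3}/(1-\theta^{1/3})$. If $\mathcal O$ is small, induction shows that the iterates never leave the ball. This proves part 1.

For part 2 we use the notation of the proof of Lemma 3. As $\mu$ is now fixed, (2.2) and $\|W\|\le KT$ give $|a|\le K\lambda T\le K\lambda T^2\beta$. The step $P=\alpha D$ satisfies $\|P\|\le1$ and $\|P\|\le KT^2x$. By Lemma 1,

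$$\lambda(X^+)\le\lambda+K\lambda T^2x-\frac{x^2}K\le\lambda+K\lambda^2T^4-\frac{\|P\|^2}{KT^4}.$$

On $(0,e^{-8}]$ the function $\lambda\mapsto\lambda T^4$ is concave, with derivative between $T^4/2$ and $T^4$. For small $r$, both $\lambda$ and $\lambda(X^+)\le\lambda+\lambda^{1/3}$ lie in this interval. Hence there is a constant $K_0$ with

$$\psi(X^+)+\|P\|^2/K_0\le\psi(X)+K_0\psi(X)^2.\tag{3.1}$$

Choose $\mathcal O\subseteq\mathbb B(\bar X,r/2)$ and $c\le\min\{1/4,r^2/8\}/K_0$. Let $m\le c/\psi(X^0)$, and suppose that $X^j\in\mathbb B(\bar X,r)$ and $\psi(X^j)\le2\psi(X^0)$ for all $j<m$. Summing (3.1) gives

$$\psi(X^m)+\frac1{K_0}\sum_{j<m}\|X^{j+1}-X^j\|^2\le\psi(X^0)+4K_0m\psi(X^0)^2\le2\psi(X^0).$$

By the Cauchy–Schwarz inequality, $\|X^m-X^0\|\le\sqrt{2K_0c}\le r/2$. Part 2 follows by induction. ∎

### 3.2 The matching upper bound

The order $1/\psi(X^0)$ in Theorem 1 is sharp, including the power of the logarithm.

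**Theorem 2.** Let $M,\Lambda_0,\tau>0$. There exists $K$ with the following property. For every $X^0\succ0$ with $\|X^0\|\le\Lambda_0$ and $\lambda(X^0)\le\frac12$, there are step sizes $\alpha_j\in(0,1)$ such that, for any exact Newton directions with $\|\mathcal M_j\|\le M$, the iterates are positive definite and $\Phi(X^j)\le\Phi^*+\tau$ for all $j\ge K/\psi(X^0)$.

*Proof.* Let $\Omega$ be a level set of $\Phi$ that contains all these starting points. By (2.4), there is $\omega$ with $\|W\|/\mu\le\omega$ at all positive definite points of $\Omega$.

Let $X\in\Omega$ and $X\succeq e^{-t}I$ with $t\ge1$. By (2.2), the diagonal entries of $X^{-1/2}DX^{-1/2}$ have modulus at most $Kt$. The other entries have modulus at most

$$\omega\,\frac{\ell(\lambda_i,\lambda_k)}{\sqrt{\lambda_i\lambda_k}}=\omega\,\frac{\sinh u}u,\qquad u=\tfrac12|\log(\lambda_i/\lambda_k)|\le\tfrac t2+K.$$

Hence $\xi:=\|X^{-1/2}DX^{-1/2}\|_2$ satisfies $\xi^2\le K_1e^t/t^2$ for a constant $K_1$.

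If $Y\succeq X/2$ and $u\ge0$, then $D(Y+uI)^{-1}D\preceq2DX^{-1}D\preceq4\xi^2Y$. Differentiating (2.1), we obtain

$$-\log''(Y)[D,D]\preceq8\xi^2\int_0^\infty Y(Y+uI)^{-2}du=8\xi^2I.$$

For $\alpha\xi\le\frac12$, Taylor's formula therefore gives

$$\log(X+\alpha D)\succeq(1-\alpha)\log X-(\alpha\omega+4\alpha^2\xi^2)I.$$

Put $\alpha(t):=t^3e^{-t}/(16K_1)$. Choose $t_*\ge\max\{4,4\omega\}$ so large that $\alpha(t)\xi\le\frac12$ and $\alpha(t)\le\alpha_*$ for all $t\ge t_*$ and all such $X$. For $t\ge t_*$, the step size $\alpha(t)$ then keeps the iterate in $\Omega$ by Lemma 2, and

$$\log X^+\succeq-(t-\alpha(t)t/2)I.$$

Define

$$t_0:=\max\{t_*,\log(1/\lambda(X^0))\},\qquad\alpha_j:=\alpha(t_j),\qquad t_{j+1}:=\max\{t_*,t_j-\alpha_jt_j/2\}.$$

By induction, $X^j\in\Omega$ and $X^j\succeq e^{-t_j}I$. For each positive integer $k$, at most $1+Ke^k/k^4$ indices satisfy $t_j>t_*$ and $t_j\in(k-1,k]$. Hence $t_j=t_*$ after at most $Ke^{t_0}/t_0^4$ steps.

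From then on the step size is constant and the iterates lie in a fixed compact set of positive definite matrices. By Lemma 2, each step lowers $\Phi$ by a fixed amount while $\Phi>\Phi^*+\tau$. This adds a bounded number of steps, which is absorbed because $\psi(X^0)\le5$. ∎

## 4 The exponential lower bound from a central starting point

We now let $\mu$ be small and keep the starting point fixed. We take no inequality constraints, and the initial multipliers are $y=0$ and $S=0$. Let $X^0\succ0$ satisfy $\mathcal A(X^0)=b$, and put $\mathcal Q:=\sigma\mathcal A^*\mathcal A$. Then

$$\nabla\Phi(X)=C+\mathcal Q(X-X^0)+\mu(I+\log X)-\sigma\Pi_+(\varepsilon I-X).$$

All Newton directions in this section use

$$\mathcal M=\mathcal Q+\sigma\mathcal V+\rho\mathcal I,\qquad\mathcal V\in\partial\Pi_+(\varepsilon I-X),\quad0\le\rho<\infty,\tag{4.1}$$

where $\partial$ denotes Clarke's generalized Jacobian. Let $J$ be a nonempty compact subset of $[0,\infty]$. Put $\mathcal N_\rho:=(\mathcal Q+\rho\mathcal I)/(1+\rho)$ and $\mathcal N_\infty:=\mathcal I$.

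**Assumption 4.1.**

1. $\mathcal A(C)=0$, and for some $\bar t>0$ the matrix $\bar X:=X^0-\bar tC$ is positive semidefinite of rank $n-1$. Let $\bar v$ be its unit null vector and $\bar E:=\bar v\bar v^\top$.
2. Either $0\notin J$, or the null space of $\mathcal A$ is $\mathbb RC$.
3. There are no $\rho\in J$ and $U\in\mathcal S^n$ with $U\bar v=0$ and $\mathcal N_\rho U+C\in\mathbb R\bar E$.

Item 1 gives $\langle\bar E,C\rangle=\bar v^\top X^0\bar v/\bar t>0$. Item 3, with $U=0$, gives $\gamma:=\frac12\operatorname{dist}(C,\mathbb R\bar E)>0$. In this section, the constants $K$ never depend on $\mu$ or $\varepsilon$.

### 4.1 The general result

The next lemma says that near $\bar X$ a Newton direction cannot be nearly parallel to the face. It also says that every step lowers $\lambda$ until $\lambda$ is exponentially small.

**Lemma 4.** Under Assumption 4.1 there exist $s_0>0$ and $\kappa_0\ge1$ with the following property. Let $\mu,\varepsilon,\|R\|\le s_0$, and let $X\in\mathbb B(\bar X,s_0)$ be positive definite. Then $\|\nabla\Phi(X)\|\ge\gamma$. If $\rho\in J$, the matrix $\hat D:=(1+\rho)D$ satisfies

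$$\kappa_0T\|\hat Dv\|\ge1+\|\hat D\|,\tag{4.2}$$

$$-\kappa_0(1+\mu/\lambda)\,v^\top\hat Dv\ge1+\|\hat D\|\qquad\text{whenever }\mu T\le s_0.\tag{4.3}$$

*Proof.* We argue along sequences with $\mu,\varepsilon,R\to0$, $X\to\bar X$ and $v\to\bar v$. Near $\bar X$ the quantities $\lambda$ and $E$ are smooth in $X$, and $\Pi_+(\varepsilon I-X)=\max\{\varepsilon-\lambda,0\}E$. Together with (2.1), this gives for $\|U\|\le1$

$$\mathcal VU=\chi\,(v^\top Uv)E+O(\varepsilon),\qquad\log'(X)U=\lambda^{-1}(v^\top Uv)E+O(1+T\|Uv\|),$$

where $\chi\in[0,1]$. Since $\mathcal Q(\bar X-X^0)=0$, we also have

$$\nabla\Phi(X)=C-\mu TE+o(1).\tag{4.4}$$

This proves the bound on the gradient.

Put $\pi:=1/(1+\|\hat D\|)$ and $U:=\pi\hat D$. Passing to a subsequence, we have $(\rho,\pi,U)\to(\bar\rho,\bar\pi,\bar U)$ with $\bar\rho\in J$ and $\bar\pi+\|\bar U\|=1$. The Newton equation multiplied by $\pi$ reads

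$$\mathcal N_\rho U+\pi C+(h\,v^\top Uv-\pi\mu T)E=o(1)+O(\mu T\|Uv\|),\qquad h:=\frac{\mu/\lambda+\sigma\chi}{1+\rho}.\tag{4.5}$$

Suppose that (4.2) fails for all $s_0$ and $\kappa_0$. Then the sequence can be chosen with $T\|Uv\|\to0$. We obtain $\bar U\bar v=0$ and $\mathcal N_{\bar\rho}\bar U+\bar\pi C\in\mathbb R\bar E$. Item 3 forces $\bar\pi=0$. Taking the inner product with $\bar U$ then shows that $\mathcal N_{\bar\rho}\bar U=0$. By item 2, $\bar U$ is a nonzero multiple of $C$. This contradicts $\bar U\bar v=0$, since $\langle\bar E,C\rangle>0$.

Suppose that (4.3) fails for all $s_0$ and $\kappa_0$. Then the sequence can be chosen with $\mu T\to0$ and $\liminf(1+\mu/\lambda)v^\top Uv\ge0$. Since $0\le h\le(1+\sigma)(1+\mu/\lambda)$, equation (4.5) yields

$$\mathcal N_{\bar\rho}\bar U+\bar\pi C+\zeta\bar E=0,\qquad\zeta\ge0,\qquad\langle\bar E,\bar U\rangle\ge0.$$

If $\bar\rho>0$, then $\mathcal N_{\bar\rho}\succ0$ and $\mathcal N_{\bar\rho}^{-1}C$ is a positive multiple of $C$. The relation

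$$0\le\langle\bar E,\bar U\rangle=-\bar\pi\langle\bar E,\mathcal N_{\bar\rho}^{-1}C\rangle-\zeta\langle\bar E,\mathcal N_{\bar\rho}^{-1}\bar E\rangle$$

forces $\bar\pi=\zeta=0$ and hence $\bar U=0$, which is impossible. If $\bar\rho=0$, the inner product with $C$ gives $\bar\pi=\zeta=0$. Item 2 and $\langle\bar E,\bar U\rangle\ge0$ then give $\bar U=C/\|C\|$. But (2.3) and (4.4) imply $\langle C,\bar U\rangle\le0$, a contradiction. ∎

We come to the main result.

**Theorem 3.** Suppose that Assumption 4.1 holds. For every $r>0$ there exist $\mu_0,c>0$ with the following property. Let $0<\mu\le\mu_0$ and $0\le\varepsilon\le\mu_0$. Consider a Newton sequence of the form (4.1) that starts at $X^0$, has $\|R^j\|\le\mu_0$, and has $\rho_j\in J$ whenever $\|\nabla\Phi(X^j)\|\ge\gamma$.

1. If $\infty\notin J$, or if all $\alpha_j\le1$, then $\Phi(X^j)\ge\Phi^*+c$ for all $j\le e^{c/\mu}$.
2. If $\infty\notin J$ and all steps are long, then $\Phi(X^j)\ge\Phi^*+c$ for all $j$, and $X^j$ converges to a singular matrix in $\mathbb B(\bar X,r)$.

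*Proof.* As $\mu,\varepsilon\to0$, the function $\Phi$ converges to $q_0(X):=\langle C,X\rangle+\frac\sigma2\|\mathcal A(X)-b\|^2$, uniformly on bounded subsets of the cone. On the segment $[X^0,\bar X]$ we have $q_0\ge q_0(\bar X)$. The point $\bar X$ does not minimize $q_0$ over the cone, because $\nabla q_0(\bar X)=C\notin\mathbb R\bar E$. Hence, for small $r,\mu_0,c$, we have $\Phi\ge\Phi^*+c$ within distance $r$ of this segment. It suffices to keep the iterates there.

We may assume $r\le\min\{s_0,\,e^{-1},\,\|X^0-\bar X\|,\,\lambda_{n-1}(\bar X)/2\}$. Put $s:=r/(8\kappa_0)$ and let $\mu_0\le s$. We shall decrease $\mu_0$ finitely many times.

*Step 1: the iterates follow the segment.* Write $X=X^0-tC+X^\perp$ with $\langle X^\perp,C\rangle=0$. For $0<r'\le r$ let

$$\mathcal K:=\{X\succeq0\mid t\ge0,\ \|X^\perp\|\le r',\ \|X-\bar X\|\ge s\}.$$

On $\mathcal K$, the inequality $\bar v^\top X\bar v\ge0$ gives $t\le\bar t+r'/\langle\bar E,C\rangle$, while $|t-\bar t|\,\|C\|\ge s-r'$. For small $r'$ it follows that $t\le\bar t-s/(2\|C\|)$. Since $X^0-tC\succeq(1-t/\bar t)X^0$, the set $\mathcal K$ is, for small $r'$, a compact set of positive definite matrices within distance $r$ of the segment.

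For small $\mu_0$, the terms $\Pi_+(\varepsilon I-X)$ and $\mathcal V$ vanish on $\mathcal K$. Also

$$\|\mu\log'(X)\|+\|\mu(I+\log X)\|+\|R\|\le\xi\quad\text{on }\mathcal K,$$

where $0<\xi\le\min\{r',\|C\|/2\}$ and $\xi\to0$ as $\mu_0\to0$. The constants in the rest of this step do not depend on $r'$ or $\xi$.

Let $X\in\mathcal K$, put $w:=\|X^\perp\|+\xi$, and write $D=-pC+D^\perp$ with $\langle D^\perp,C\rangle=0$. Since $\mathcal QX^\perp$ is orthogonal to $C$, both $\nabla\Phi(X)$ and $\nabla\Phi(X)-R$ have norm at least $\|C\|/2\ge\gamma$. Thus $\rho\in J$, and the Newton equation gives

$$1\le K(1+\rho)\|D\|.\tag{4.6}$$

By item 2, the operators $\mathcal N_\rho$, $\rho\in J$, are uniformly positive definite on their invariant subspace $C^\perp$. Projecting the Newton equation onto this subspace gives $(1+\rho)\|D^\perp\|\le K(w+\xi\|D\|)$. With (4.6), this yields $\|D^\perp\|\le Kw\|D\|$. Moreover $p\|C\|^2\ge-Kw\|D\|$ by (2.3). As $w\le2r'$, for small $r'$ we conclude that

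$$p\|C\|\ge\|D\|/2,\qquad\|D^\perp\|\le K_2wp,\qquad\langle\bar E,D\rangle\le-\tfrac p2\langle\bar E,C\rangle,\tag{4.7}$$

with a constant $K_2$.

Suppose that $X^0,\dots,X^j\in\mathcal K$, and write $t_i,w_i$ for the values of $t,w$ at $X^i$. By (4.7), $t_0\le\dots\le t_{j+1}$ and

$$0<\langle\bar E,X^{j+1}\rangle\le(\bar t-t_{j+1}/2)\langle\bar E,C\rangle.$$

Hence $t_{j+1}\le2\bar t$. Also $w_{i+1}\le w_i(1+K_2(t_{i+1}-t_i))$ for $i\le j$, so $w_{j+1}\le\xi e^{2K_2\bar t}\le r'$ for small $\mu_0$. Therefore the iterates stay in $\mathcal K$ before the first index $j_1$, possibly infinite, with $\|X^{j_1}-\bar X\|<s$. Their path up to that index has length at most $4\bar t\|C\|$.

*Step 2: the smallest eigenvalue collapses.* Let $X\in\mathbb B(\bar X,r)$ be an iterate with $\mu T\le s$. Let $P$ be the step, and let $\lambda^+,T^+$ refer to $X+P$. By (4.3) and $\lambda^+\le\lambda+v^\top Pv$, we have $\lambda^+\le\lambda$ and

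$$\|P\|\le\kappa_0(1+\mu/\lambda)(\lambda-\lambda^+)\le\kappa_0(\lambda-\lambda^+)+\kappa_0\mu\min\{1,T^+-T\}.$$

Let $j_2\ge j_1$ be the first index, possibly infinite, with $\mu T>s$. We sum these inequalities from $j_1$ on, using the bound $1$ for the last step and $T^+-T$ for the others. As $\lambda(X^{j_1})\le s$, the path from $j_1$ to any index $j\le j_2$ has length at most $\kappa_0(2s+\mu)$. By induction, all these iterates lie in $\mathbb B(\bar X,r/2)$.

*Step 3: the steps are exponentially short.* Let $X\in\mathbb B(\bar X,r)$ be an iterate with $\mu T\ge s/4$. We claim that, for small $\mu_0$,

$$\|P\|\le\lambda^{1/3}\le e^{-s/(12\mu)}.\tag{4.8}$$

If $\infty\notin J$, this follows from Lemma 3, whose hypotheses hold by (4.2) and $1/\mu\le4T/s$. Otherwise $\alpha\le1$. By (2.3), $\|D\|\le KT$, and the Newton equation gives

$$(\mu/\lambda+\rho)\,v^\top Dv=\mu T-v^\top\big(\nabla q(X)+(\mathcal Q+\sigma\mathcal V)D-R\big)v.$$

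Thus $|v^\top Pv|\le K\lambda T^2$, and Lemma 1 gives $\|Pv\|^2\le K\lambda T^2(1+\|P\|)$. Since $\|P\|\le\kappa_0T\|Pv\|$ by (4.2), we get $\|P\|^2\le K\lambda T^4(1+\|P\|)$. This proves (4.8).

The condition $\mu T\ge s/4$ passes to the next iterate. Indeed, if $\mu T\le s$, then $\lambda^+\le\lambda$ by Step 2. If $\mu T>s$, then

$$\lambda^+\le\lambda+\lambda^{1/3}\le2e^{-s/(3\mu)}\le e^{-s/(4\mu)}.$$

Hence the iterates remain in $\mathbb B(\bar X,r)$ for at least $\lfloor(r/2)e^{s/(12\mu)}\rfloor$ steps after $j_2$. Part 1 follows with $c\le s/24$.

*Step 4: long steps.* Assume the hypotheses of part 2. If $j_1$ or $j_2$ were infinite, the sequence would have finite length and stay in a compact set of positive definite matrices. On that set $\hat\alpha$ is bounded away from zero, and so is $\|D\|$ by (4.6) and (4.2). This is impossible for long steps, so $j_2$ is finite.

From $j_2$ on, Lemma 3 shows inductively that $\lambda$ shrinks by the factor $\theta$ at each step. The remaining path has length at most $e^{-s/(3\mu)}/(1-\theta^{1/3})\le r/2$. This proves part 2. ∎

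### 4.2 Instances with strongly regular solutions

Let $\mathcal A=\operatorname{diag}$ and $0\le\varepsilon<\min_ib_i$. Take $X^0=\operatorname{Diag}(b)$, which is the feasible point of maximum entropy.

The KKT point of (1.1) is then strongly regular. By [14, Theorem 4.1], the strong second-order sufficient condition and constraint nondegeneracy at a solution imply strong regularity. The first condition holds because the solution $X$ is positive definite and the objective has a positive definite Hessian there. For the second, put $Z=X-\varepsilon I$. The matrices $\operatorname{Diag}(u)Z+Z\operatorname{Diag}(u)$ lie in the lineality space of the tangent cone to the positive semidefinite cone at $Z$, and their diagonals fill $\mathbb R^n$.

**Corollary 1.** Let $b=(1,\dots,1)$ and $X^0=I$, and fix $\sigma,\nu_1,\nu_2,\delta$. Let $C$ have zero diagonal and a simple largest eigenvalue, whose eigenvector has two nonzero entries of different modulus. There is $c>0$ such that, for all sufficiently small $\mu,\varepsilon,\bar\eta$, the SSN method converges to a singular matrix and $\Phi(X^j)\ge\Phi^*+c$ for all $j$. If its line search is replaced by any other step size rule, this inequality holds for all $j\le e^{c/\mu}$.

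The hypothesis holds for the adjacency matrix of every connected nonregular graph. For $n\ge3$ it holds for almost every $C$ with zero diagonal.

*Proof.* We have $\lambda_1(C)>0$ and $\bar X=I-C/\lambda_1(C)$, and $\bar v$ is the given eigenvector. Also $\gamma>0$, since $C\ne0$ has trace zero. Take $J=[\nu_1\min\{\nu_2,\gamma\},1]$. Only item 3 of Assumption 4.1 needs checking.

Suppose, after rescaling $U$, that $\sigma\operatorname{Diag}(\operatorname{diag}U)+\rho U+C=\zeta\bar E$ and $U\bar v=0$. The diagonal gives $(\sigma+\rho)U_{ii}=\zeta\bar v_i^2$. Multiplying the equation by $\bar v$, we obtain

$$\frac{\sigma}{\sigma+\rho}\,\zeta\bar v_i^2=\zeta-\lambda_1(C)\qquad\text{whenever }\bar v_i\ne0.$$

Two different moduli force $\zeta=0$ and then $\lambda_1(C)=0$, which is false. So Theorem 3 applies.

For a connected graph, the largest eigenvalue is simple and has a positive eigenvector, which is constant only if the graph is regular. Almost every matrix with zero diagonal has simple spectrum, since the discriminant is nonzero for the adjacency matrix of a path. Finally, for each nonzero $w\in\{0,\pm1\}^n$, the matrices with zero diagonal that have $w$ as an eigenvector form a subspace. For $n\ge3$ it is proper: it misses $e_ie_k^\top+e_ke_i^\top$, where $w_i\ne0$ and $k\ne i$ is chosen with $w_k=0$ if possible. ∎

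**Corollary 2.** Fix $\sigma>0$, and let

$$C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad b=(1,4),\qquad X^0=\operatorname{Diag}(1,4).$$

There are $\mu_0,c>0$ such that, for $\mu,\varepsilon,\|R^j\|\le\mu_0$, every Newton sequence of the form (4.1), with arbitrary $\rho_j\ge0$ and $\alpha_j\in[0,1]$, satisfies $\Phi(X^j)\ge\Phi^*+c$ for all $j\le e^{c/\mu}$. If all $\rho_j\le1$ and all steps are long, the sequence converges to a singular, nonoptimal matrix.

*Proof.* Here $\bar X=\begin{pmatrix}1&-2\\-2&4\end{pmatrix}$, $\bar v=(2,1)/\sqrt5$, and the null space of $\mathcal A$ is $\mathbb RC$. If $U\bar v=0$, then $U=u\bar X$ for some $u\in\mathbb R$. For every $\rho\in[0,\infty]$, the diagonal of $\mathcal N_\rho U+C$ is a positive multiple of $u(1,4)$. The diagonal of $\zeta\bar E$ is $\zeta(4,1)/5$. Equality of the two matrices forces $u=\zeta=0$ and then $C=0$, which is false. Apply Theorem 3 with $J=[0,\infty]$ and with $J=[0,1]$. ∎

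**Remark 1.** An exactly computed trust-region or cubic regularization [15] step in the Frobenius norm solves (1.3) and (4.1) for some $\rho\ge0$. It has $\alpha=1$ if it is accepted and $\alpha=0$ if it is rejected. Corollary 2 therefore applies to these methods, however their parameters are updated.

**Remark 2.** The failure also occurs with $\mu=1$. The subproblem with cost $tC$, weight $1$ and penalty $t$ is $t$ times the subproblem with cost $C$, weight $1/t$ and penalty $1$. Passing to the latter divides $\rho$ and $R$ by $t$. For the data of Corollary 2, small $\varepsilon$ and large $t$, the SSN method therefore fails for all $\nu_1,\nu_2,\bar\eta\in(0,1)$.

In all these cases the ALM of [1], run with the SSN method from $X^0$, never completes its first outer iteration if the inner tolerance is below the stated gap.

## 5 The diagonal case and the exponential arc

In this section all directions are exact and $\|\mathcal M_j\|\le M$. We first show that the failure has no counterpart for the Shannon entropy.

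**Proposition 1.** If the Armijo rule is used and all iterates are diagonal, then $X^j\to X^*$.

*Proof.* The iterates stay in a level set, so $W^j$ is bounded by (2.4). The matrices $D^j$ are diagonal, and (2.2) gives $D^j_{ii}\ge-KX^j_{ii}$. Hence $\hat\alpha$ and $\alpha_j$ are bounded away from zero, and the Armijo inequality gives $D^j\to0$.

By (2.2), every cluster point minimizes $\Phi$ among the nonnegative diagonal matrices with the same support. There are finitely many such points and the steps tend to zero, so the sequence converges. If $X^j_{ii}\to0$, then $D^j_{ii}>0$ for all large $j$ by (2.2), which is absurd. The limit is thus positive definite, and $\nabla\Phi(X^j)=-\mathcal H_jD^j\to0$. ∎

In the general case we replace the segment by the arc

$$X(\alpha):=\exp(\log X+\alpha Z),\qquad Z:=\log'(X)D,\qquad\alpha\in[0,1],\tag{5.1}$$

which has the same tangent $X'(0)=D$. Updates of this kind come from the matrix exponentiated gradient method [16, 17]; see [18] for a related idea in interior point methods.

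**Theorem 4.** Let $X^0\succ0$ and $X^{j+1}=X^j(\alpha_j)$. Let $\Lambda$ bound $\|X\|$ on $\Omega:=\{X\succeq0\mid\Phi(X)\le\Phi(X^0)+1\}$.

1. If $\alpha_j$ is chosen by the Armijo rule along (5.1), then $X^j\to X^*$.
2. For $\tau\in(0,1]$, a suitable constant step size produces an iterate with $\Phi(X^j)\le\Phi^*+\tau$ within $\operatorname{poly}(\Gamma)/\tau^2$ steps, where
$$\Gamma:=\max\{n,L,M,\Lambda,\mu,1/\mu,\|\nabla q(0)\|,\|\log X^0\|\}.$$

*Proof.* By (2.4), $\|W\|/\mu\le\omega$ on $\Omega$, where $\omega=\operatorname{poly}(\Gamma)$ and we may assume $\omega\ge\|\log X^0\|$. Since $\log X(\alpha)=(1-\alpha)\log X-\alpha W/\mu$, we have $\|\log X^j(\alpha)\|\le\omega$ as long as the iterates lie in $\Omega$.

In part 1 the arcs therefore stay in a compact set of positive definite matrices. There

$$\Phi(X(\alpha))\le\Phi(X)+\alpha\langle\nabla\Phi(X),D\rangle+K\alpha^2\|D\|^2,$$

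and $\mathcal H$ and $\mathcal H^{-1}$ are bounded. So the step sizes are bounded away from zero, $\nabla\Phi(X^j)\to0$, and $X^j\to X^*$.

For part 2, put $\Delta:=\Phi-\Phi^*$ and consider the Bregman distance

$$B(X):=\mu\operatorname{Tr}(X^*\log X^*-X^*\log X+X-X^*)\ge0.$$

Let $V:=k\Delta+B$ with $k:=\max\{1,M\Lambda/\mu,B(X^0)\}$. Then

$$\frac{d}{d\alpha}V(X(\alpha))=k\langle\nabla q(X(\alpha))+\mu\log X+\mu\alpha Z,X'(\alpha)\rangle+\mu\langle X(\alpha)-X^*,Z\rangle.\tag{5.2}$$

Since $\mu Z=-\nabla\Phi(X)-\mathcal MD$, the value of (5.2) at $\alpha=0$ is

$$-k\langle D,\mathcal HD\rangle-\langle\nabla\Phi(X)+\mathcal MD,X-X^*\rangle\le-\Delta(X)+\frac M{4k}\|X-X^*\|^2\le-\frac{\Delta(X)}2.$$

Here we used convexity, $\mathcal H\succeq\mathcal M$, and the bound $\Delta(X)\ge\mu\|X-X^*\|^2/(2\Lambda)$ on $\Omega$.

If $\alpha\|Z\|\le1$, then $\|X(\alpha)\|_2\le e\Lambda$, and Duhamel's formula gives $\|X'(\alpha)\|\le e\Lambda\|Z\|$ and $\|X''(\alpha)\|\le e\Lambda\|Z\|^2$. As $\|Z\|\le2\omega$, the function (5.2) has a Lipschitz constant $\Gamma_1=\operatorname{poly}(\Gamma)$ on this range. We may assume $\Gamma_1\ge\max\{1,2\omega\}$.

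With $\alpha=\tau/(2\Gamma_1)$, each step from a point of $\Omega$ with $\Delta>\tau$ lowers $V$ by at least $\tau^2/(8\Gamma_1)$. The new point lies in $\Omega$, because $\Delta\le V(X^0)/k\le\Delta(X^0)+1$ there. Hence at most $8\Gamma_1V(X^0)/\tau^2$ such steps occur, and $V(X^0)\le\operatorname{poly}(\Gamma)$. ∎

For the instances of Section 4.2 we have $\Phi(X)\ge\langle C,X\rangle-n\mu/e+\frac\sigma2\|\operatorname{diag}X-b\|^2$ and $\|X\|\le\operatorname{Tr}X$. So $\Lambda$ is bounded for $\mu,\varepsilon\le1$, and $\Gamma=O(1/\mu)$. On these instances the exact SSN directions need exponentially many steps in $1/\mu$ along segments, while polynomially many suffice along arcs.

## 6 Conclusion

The global convergence theory of the SSN method does not extend to the subproblem with the unsmoothed von Neumann entropy, even when the solution is strongly regular. Shorter steps restore convergence, but near the traps of Section 3 their optimal cost has order $1/(\lambda\log^4(1/\lambda))$. On a $2\times2$ instance started at the point of maximum entropy, every combination of damping and regularization by a multiple of the identity needs exponentially many steps in $1/\mu$. The exponential arc removes this obstruction. Our thresholds for $\mu$ and $\varepsilon$ come from compactness arguments and are not explicit, and the results do not conflict with the successful warm-started experiments in [1].
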